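\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}_j}
\newcommand{\tP}{\widetilde{\mathbb P}_j}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{\Large\bf First passage times to congested states of the $M/G/s$ queue:\\ exact many-server asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first time $T$ at which $\ell=b\sqrt s$ customers are waiting in the first-come first-served $M/G/s$ queue with arrival rate $\lambda=s-\beta\sqrt s$ and unit mean service time. The service distribution is assumed to have a bounded Lipschitz hazard rate and a finite moment of some order above one, so it may be phase-type, lognormal, or Pareto (type II) with infinite variance. We let $s\to\infty$ with $\beta\ge(\log s)^2$, with the load bounded away from zero, and with $b$ of the same order as $\beta$. This covers every fixed load in $(0,1)$ and comes within a factor $(\log s)^2$ of the Halfin-Whitt regime. We prove that $T$ is asymptotically exponential, and we determine its mean and the stationary probability of the level up to a factor $1+o(1)$. Both are given by explicit one-dimensional integrals that involve only the generating function of a single renewal process.

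\medskip\noindent{\it AMS Subject Classification}: 60K25, 60F10, 60G70, 60K05.
\end{abstract}

\section{Introduction}

Fralix, Knessl and van Leeuwaarden \cite{fkl} asked how long a large service system runs before it becomes congested. They answered this question for the diffusion that Halfin and Whitt \cite{hw} obtained from the $GI/M/s$ queue with arrival rate $\lambda=s-\beta\sqrt s$. Level $b$ of the diffusion represents $b\sqrt s$ waiting customers. By \cite[Proposition 7]{fkl}, when $\beta$ and $b$ grow at the same rate, the tail of the passage time to $b$ decays at a rate asymptotic to
\begin{equation}\label{old}
\frac{\beta}{\sqrt{2\pi}}\,\e^{-\beta^2/2}\,\e^{-\beta b}.
\end{equation}
The first exponential is the price of filling the servers, and the second is the price of building the queue.

Formula \eqref{old} rests on exponential service times and on letting $s\to\infty$ first. Each of these simplifications can change the answer by an exponentially large factor. In this paper we find the counterpart of \eqref{old}, prefactor included, for the $M/G/s$ queue itself. The service distribution needs only a regular hazard rate and a moment of order above one. For levels $b$ of order $\beta$, a single formula holds from $\beta=(\log s)^2$ up to any fixed load.

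For fixed $s$, high levels have been studied by Takahashi \cite{tak} and by Sadowsky and Szpankowski \cite{ss} for light tails, and by Foss and Korshunov \cite{fk} for heavy tails. The decay rates are explicit there, but even for phase-type service the multiplicative constant has to be computed from the balance equations. For $s\to\infty$ with $\beta$ fixed, Reed \cite{reed} found the limit process, Aghajani and Ramanan \cite{ar} proved convergence of the stationary laws, and logarithmic tail asymptotics were obtained in \cite{gm,gg,gl}. For $\beta\to\infty$, Puhalskii \cite{puh} proved a moderate deviation principle for the stationary queue, with a rate function in variational form. At fixed load, the related models without waiting are treated in \cite{bl,mz}.

The closest work is that of Gamarnik and Goldberg \cite{gg}, who bound the stationary queue from both sides in terms of servers that never idle. The exponential order of our formulas is that of their lower bound, and we use their upper bound as an a priori estimate. Our subject is the exact prefactor and the limit law, which to our knowledge were not available for a general class of service distributions in any part of our range.

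The mathematical difficulty is that the residual service times at the moment the servers fill up have an unknown law, which has been distorted by earlier periods of congestion. For each pattern of such periods we construct an exponential martingale whose normalizing constant does not depend on the pattern. A perturbation of this martingale shows that a high level is reached in a single climb. The construction exploits the special role of the equilibrium residual life distribution, which also underlies the entropy method for fluid models in \cite{akkr}. The single climb is analyzed by tilting and a local limit theorem, as in Bahadur and Ranga Rao \cite{br} and, for buffers fed by many sources, Likhanov and Mazumdar \cite{lm}. The passage time is then found by counting clusters of visits, in the spirit of Aldous \cite{ald}. Section \ref{sec:main} states the results, and Sections \ref{sec:prelim}--\ref{sec:props} contain the proofs.

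\section{Main results}\label{sec:main}

Let $X(u)$ be the number of customers at time $u$ in a first-come first-served $M/G/s$ queue, and let $Q=(X-s)^+$. The arrival rate is $\lambda=\rho s=s-\beta\sqrt s$. The service time $S$ has mean one and a fixed distribution $F$, with tail $\bar F$, density $f$ and hazard rate $h=f/\bar F$. For an integer $\ell=b\sqrt s$ define
\[
T=\inf\{u\ge0:X(u)\ge s+\ell\}.
\]
We make two assumptions.
\begin{itemize}
\item[(A)] $\bar F>0$, the function $h$ is bounded and Lipschitz on $[0,\infty)$, and $\E S^{1+\delta}<\infty$ for some $\delta\in(0,1)$.
\item[(B)] $s\to\infty$ with $\beta\ge(\log s)^2$, with $\rho$ bounded away from $0$, and with $b/\beta$ bounded away from $0$ and $\infty$.
\end{itemize}
Assumption (A) holds for phase-type distributions without an atom at zero, for lognormal distributions, and for $\bar F(y)=(1+y/(\alpha-1))^{-\alpha}$ with any $\alpha>1$.

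Let $N$ and $N^\circ$ be the equilibrium and the ordinary renewal counting process with interrenewal distribution $F$, with $N(0)=N^\circ(0)=0$. Their generating functions are
\begin{align}
\psi(t,\theta)&=\E\e^{-\theta N^\circ(t)}=1-(1-\e^{-\theta})\sum_{n\ge1}\e^{-\theta(n-1)}F^{*n}(t),\label{psi}\\
\phi(t,\theta)&=\E\e^{-\theta N(t)}=1-(1-\e^{-\theta})\int_0^t\psi(u,\theta)\dd u.\label{phi}
\end{align}
Define
\begin{equation}\label{K}
K(t,\theta)=\theta\ell-\lambda t(\e^\theta-1)-s\log\phi(t,\theta).
\end{equation}
For $t>0$ this function is strictly concave in $\theta$ and has a unique maximizer $\theta_t>0$. Put
\[
J(t)=K(t,\theta_t),\qquad V_t=-\partial_\theta^2K(t,\theta_t),\qquad \mu_t=\lambda(\e^{\theta_t}-1),\qquad p_s=\e^{-\lambda}\frac{\lambda^s}{s!}.
\]

\begin{theorem}\label{thm:time}
Assume {\rm(A)} and {\rm(B)}, and let the queue start empty or in steady state. Let
\begin{equation}\label{Lambda}
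\Lambda=p_s\int_0^\infty\frac{\mu_t^2}{\sqrt{2\pi V_t}}\,\e^{-J(t)}\dd t.
\end{equation}
Then $\Lambda T$ converges in distribution, and with all moments, to an exponential random variable with unit mean. In particular, $\E T\sim1/\Lambda$.
\end{theorem}

\begin{theorem}\label{thm:stat}
Assume {\rm(A)} and {\rm(B)}. Then the stationary distribution satisfies
\begin{equation}\label{Pi}
\P(X(\infty)=s+\ell)\sim\Pi:=p_s\int_0^\infty\frac{\mu_t}{\sqrt{2\pi V_t}}\,\e^{-J(t)}\dd t.
\end{equation}
\end{theorem}

The variable $t$ is the duration of the climb from $s$ to $s+\ell$, and $\mu_t$ is the speed at which the climb begins and ends. The theorems do not require the minimum of $J$ to be unique or nondegenerate. When it is both, we obtain a formula of Eyring-Kramers type.

\begin{proposition}[Fixed load]\label{prop:fixed}
Assume {\rm(A)}. Fix $\rho\in(0,1)$ and $x>0$, let $\ell=xs+O(1)$, and put $k(t,\theta)=\theta x-\rho t(\e^\theta-1)-\log\phi(t,\theta)$. Suppose that $t\mapsto\max_\theta k(t,\theta)$ has a unique minimizer $t_*$, at which its second derivative is positive. Let $\theta_*$ maximize $k(t_*,\cdot)$. Then
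\begin{equation}\label{EK}
\E T\sim\frac{\sqrt{2\pi\,|\det\nabla^2k(t_*,\theta_*)|}}{\rho^2(\e^{\theta_*}-1)^2\sqrt s}\,
\exp\Big\{s\big[\rho-1-\log\rho+k(t_*,\theta_*)\big]+\theta_*(\ell-xs)\Big\}.
\end{equation}
\end{proposition}

For exponential service, $\e^{\theta_*}=1/\rho$ and $|\det\nabla^2k|=(1-\rho)^2$. We then recover the birth-death formula $1/\E T\sim(s-\lambda)p_s\rho^\ell$.

\begin{proposition}[Near the Halfin-Whitt regime]\label{prop:gauss}
Assume {\rm(A)}, {\rm(B)} and $\beta=o(s^{1/6})$. With $\nu(t)=t+\Var N(t)$,
\begin{equation}\label{gauss}
\frac1{\E T}\sim\frac{\e^{-\beta^2/2}}{2\pi}\int_0^\infty\frac{(b+\beta t)^2}{\nu(t)^{5/2}}\exp\Big(-\frac{(b+\beta t)^2}{2\nu(t)}\Big)\dd t.
\end{equation}
\end{proposition}

For exponential service $\nu(t)=2t$, and Laplace's method turns \eqref{gauss} into \eqref{old}. The usual two-moment correction replaces $\nu(t)$ by $(1+\Var S)t$, and hence $\beta b$ by $2\beta b/(1+\Var S)$. This can be wrong even on the exponential scale. For Erlang service with two phases, $\nu(t)=\frac32t+\frac18(1-\e^{-4t})$, and the correction overestimates $\E T$ by a factor exponential in $\beta^2$.

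Our results do not cover bounded $\beta$, renewal arrivals, or levels for which $b/\beta$ tends to $0$ or $\infty$.

\section{Preliminary estimates}\label{sec:prelim}

We assume (A) and (B) from now on, and all statements are for large $s$. The letters $c,C$ denote positive constants that do not depend on $s$. Write
\[
\eps=1-\rho,\qquad \Delta=s-\lambda,\qquad \zeta=\beta^{-7/5},\qquad \omega=\beta^2\zeta=\beta^{3/5}.
\]
Then $\eps\Delta=s\eps^2=\beta^2$ and $\ell\asymp\Delta$, and every power of $s$ is $\e^{o(\omega)}$. By (A),
\[
f+|f'|\le C\bar F\ \text{ a.e.},\qquad \int_0^\infty(1+y)^\delta\bar F(y)\dd y<\infty,\qquad \bar F_e(y):=\int_y^\infty\bar F\le C(1+y)^{-\delta}.
\]
Moreover, $N$ and $N^\circ$ are thinnings of a Poisson process of rate $\sup h$.

\subsection{The function $J$}

Let $\chi(t,\theta)=\log[\e^{-\theta}\psi(t,\theta)/(\rho\phi(t,\theta))]$ and $\chi_t=\chi(t,\theta_t)$. Let $J_*=\inf J$ and $P_*=p_s\e^{-J_*}$. We call a quantity, or an event, \emph{negligible} if it, or its probability, is $O(s^{-n}P_*)$ for every $n$.

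\begin{lemma}\label{lem:J}
{\rm(a)} Uniformly on compact subsets of $(0,\infty)$ we have $\theta_t\asymp\eps$, $\mu_t\asymp\Delta$, $V_t\asymp s$, $|\frac{\rm d}{{\rm d}t}\theta_t|\le C\eps$ and $J+|J'|+|J''|\le C\beta^2$. Also
\begin{equation}\label{chi}
|J'(t)|\le C\beta\sqrt{J(t)-J_*},\qquad |\chi_t|\le C\eps\beta^{-1}\sqrt{J(t)-J_*}.
\end{equation}
{\rm(b)} Outside a fixed compact subset of $(0,\infty)$ we have $J(t)\ge c\beta^2|\log t|$.\\
{\rm(c)} We have $\e^{-C\beta^2}\le P_*\le\e^{-\beta^2/2}$. Both $\Lambda$ and $\Pi$ lie between $s^{-C}P_*$ and $s^CP_*$, and the set $\{J\ge J_*+\omega/2\}$ makes a negligible contribution to each.
\end{lemma}

\begin{proof}
(a) The quantity $-\partial_\theta^2K$ equals $\lambda t\e^\theta$ plus $s$ times the variance of $N(t)$ under the law weighted by $\e^{-\theta N(t)}$. It is therefore at least $\lambda t$, and at most $Cs$ for bounded $t$ and $\theta$. Since $K(t,0)=0$ and $\partial_\theta K(t,0)=\ell+\Delta t$, the bounds on $\theta_t,\mu_t,V_t$ and $J$ follow. By \eqref{psi} and \eqref{phi}, $K$ is twice continuously differentiable and
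\[
\partial_tK=\lambda(\e^\theta-1)(\e^{\chi}-1).
\]
For $\theta=O(\eps)$, both $\chi$ and $\partial_t\chi$ are $O(\eps)$, while $\partial_\theta\chi=O(1)$. Hence $\partial_tK$ and $\partial_t^2K$ are $O(\beta^2)$, and $\partial_t\partial_\theta K=O(\Delta)$. The bounds on the derivatives follow from
\begin{equation}\label{deriv}
\tfrac{\rm d}{{\rm d}t}\theta_t=\partial_t\partial_\theta K/V_t,\qquad J'=\mu_t(\e^{\chi_t}-1),\qquad J''=\partial_t^2K+(\partial_t\partial_\theta K)^2/V_t.
\end{equation}
For large $C$, Taylor's formula at the point $t-J'(t)/(C\beta^2)$ gives $J_*\le J(t)-J'(t)^2/(2C\beta^2)$. This proves \eqref{chi}.

(b) Recall that $\Var N(t)=t+2\int_0^t(\E N^\circ(u)-u)\dd u$. By Wald's identity, $\E N^\circ(u)+1-u$ is the mean overshoot over $u$, which is at most $1+C\int_0^u\bar F_e$. Hence $\Var N(t)\le Ct(1+t)^{1-\delta}$. Apply $\e^y\le1+y+y^2\e^{y^+}$ to $y=\theta(t-N(t))\le\theta t$. For all $t,\theta,\ell\ge0$ this gives
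\begin{equation}\label{Klow}
K(t,\theta)\ge\theta(\ell+\Delta t)-Cs\,\theta^2\e^{\theta(1+t)}\,t(1+t)^{1-\delta}.
\end{equation}
Take $\theta=\frac12\eps\log(1/t)$ for small $t$, and $\theta=\frac12\delta\eps t^{-1}\log t$ for large $t$.

(c) Stirling's formula gives $p_s\sim(2\pi s)^{-1/2}\e^{-s(\rho-1-\log\rho)}$, and $\beta^2/2\le s(\rho-1-\log\rho)\le C\beta^2$. For all $t>0$ we have $V_t\ge\lambda t$. We also have $\mu_t\le\Delta+\ell/t$, because $\lambda t\e^{\theta_t}-\ell$ is $s$ times the weighted mean of $N(t)$, which is at most $t$. The claims now follow from (a) and (b).
\end{proof}

\subsection{A priori bounds}

The number of customers in a first-come first-served queue can only increase when customers are added or servers are removed (see \cite[Lemma 2]{gg}). A queue started empty is dominated by the stationary queue and converges to it in law \cite[Chapter XII]{asm}. We shall use the following result of Gamarnik and Goldberg \cite[Theorem 3]{gg}. If $A$ is a Poisson process of rate $\lambda$ and $N_1,\dots,N_s$ are copies of $N$, all independent, then
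\begin{equation}\label{GG}
\P(Q(\infty)>y)\le\P\Big(\sup_{t\ge0}\Big[A(t)-\sum_{i=1}^sN_i(t)\Big]>y\Big),\qquad y>0.
\end{equation}

\begin{lemma}\label{lem:apriori}
There is $c_0\in(0,\frac12]$ such that, for the stationary queue and all $y\ge2$,
\[
\P\Big(\sup_{[0,1]}Q\ge y\Delta\Big)\le y^{-c_0\beta^2},\qquad \P\Big(\sup_{[0,1]}X\ge s\Big)\le\e^{-c_0\beta^2}.
\]
\end{lemma}

\begin{proof}
Both $Q$ and $A-\sum N_i$ increase only at arrivals. By \eqref{GG}, the first probability is therefore at most
\[
(1+\lambda)\lambda\int_0^\infty\P\Big(A(t)-\sum N_i(t)\ge y\Delta/2\Big)\dd t.
\]
The integrand is at most $\e^{-K(t,\theta)}$, with $\ell$ replaced by $y\Delta/2$. Put $r=y+t$ and $\theta=\gamma\eps r^{-1}\log r$. For a small constant $\gamma$, \eqref{Klow} gives
\[
K\ge\tfrac12\gamma\beta^2\log r-C\gamma^2\beta^2r^{\gamma-\delta}\log^2r\ge\tfrac14\gamma\beta^2\log r.
\]
Since $\beta^2/\log s\to\infty$, the first bound follows. For the second we compare with fewer servers, as in \cite{gold}: apply the same argument, with $y=2$, to the queue with $\lfloor\lambda+\Delta/3\rfloor$ servers.
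\end{proof}

Put $H=\e^{c_0\beta^2/2}$. Until the end of Section \ref{sec:stat}, the input (arrival and service times) is defined on the whole real line, and $X$ is the queue started empty at a time $-u_0\le-H$. All estimates are uniform in $u_0$. We write $Y$ for the stationary infinite-server system fed by the same input. A \emph{busy period} is a maximal interval on which $X\ge s$.

\subsection{An exponential martingale}

Let $w=\e^\Phi$, where $\Phi$ is left-continuous and of bounded variation on $\mathbb R$, and let $z(u)=\E w(u+S)$. Let $d_i$ denote departure times. We use the filtration in which a service time is revealed when the service starts.

\begin{lemma}\label{lem:mart}
The process $\cM_w$ defined by
\begin{equation}\label{mart}
\begin{split}
\log\cM_w(u)={}&\sum_{i\text{ in service at }u}[\Phi(d_i)-\Phi(u)]+Q(u)\log\frac{z(u)}{w(u)}\\
&+\int_{[-u_0,u)}X\dd\Phi-\int_{-u_0}^uQ\dd\log z-\lambda\int_{-u_0}^u\Big(\frac zw-1\Big)
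\end{split}
\end{equation}
is a martingale with mean one.
\end{lemma}

\begin{proof}
Change the arrival rate to $\lambda z/w$, and give a customer who enters service at time $e$ the service density $f(y)w(e+y)/z(e)$. Let $a_i$ and $e_i$ be the arrival and entry times. The likelihood ratio up to time $u$ has logarithm
\[
\sum_{a_i\le u}\log\frac{z(a_i)}{w(a_i)}+\sum_{e_i\le u}\log\frac{w(d_i)}{z(e_i)}-\lambda\int_{-u_0}^u\Big(\frac zw-1\Big).
\]
Summed over the customers with $a_i\le u$, the differences $\Phi(d_i\wedge u)-\Phi(a_i)$ give $\int X\dd\Phi$. The differences $\log z(e_i\wedge u)-\log z(a_i)$ give $\int Q\dd\log z$. This yields \eqref{mart}.
\end{proof}

In every application $|\Phi|\le C\eps$, and $w=1$ to the left of a fixed point. Replacing $-u_0$ by $-\infty$ in the last term of \eqref{mart} then causes an error $O(s\bar F_e(H/2))=o(1)$. Since $z/w-1=(z-w)-(z/w-1)(w-1)$, Fubini's theorem gives
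\begin{equation}\label{cost}
\int_{-\infty}^u\Big(\frac zw-1\Big)=\int_0^\infty(w(u+r)-1)\bar F(r)\dd r-\int_{-\infty}^u\Big(\frac zw-1\Big)(w-1).
\end{equation}
Suppose in addition that $w$ is constant on $(L,\infty)$ and that $w=1$ on $(-\infty,0]\setminus U$ for some $U\subset(-\infty,0]$. Differentiate $z(u)-1=\int_u^\infty(w(r)-1)f(r-u)\dd r$ and use $f+|f'|\le C\bar F$. For almost all $u<0$ we obtain
\begin{equation}\label{zprime}
|z'(u)|\le C\eps\Big[1_U(u)+\int_{U\cap(u,0]}\bar F(r-u)\dd r+\bar F(-u)\Big].
\end{equation}
Here $C$ depends only on $F$, $L$ and the bound on $|\Phi|/\eps$. The last term is absent if $w=1$ on $(0,\infty)$.

\begin{lemma}\label{lem:reg}
For every $C_0$ there is $L\ge1$ with the following property. For every $\eta>0$ there is $\xi\in(0,1)$ such that, for every fixed $D$, outside an event of probability at most $\e^{-C_0\beta^2}$:
\begin{itemize}
\item[\rm(P1)] $Q(u)\le L\Delta\,(1+(-u-D)^+)^\delta$ for all $u\le0$;
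\item[\rm(P2)] $|X(u)-X(u')|\le\eta\Delta$ for all $u,u'\in[-D,0]$ with $|u-u'|\le\xi$;
\item[\rm(P3)] the components of $\{X\ge s\}\cap[-D,0]$ of length at least $\xi$ have total length at most $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Property (P1), with a constant $L_1=L_1(C_0)$, follows by summing the first bound of Lemma \ref{lem:apriori} over unit intervals. We work on this event.

For (P2), fix $u<u'\le u+\xi$ in $[-D,0]$, and take $\Phi=\pm k\eps1_{(u,u']}$ with $k=2(C_0+3)/\eta$. By \eqref{mart}--\eqref{zprime} and (P1),
\[
\log\cM_w(1)=\pm k\eps\,(X(u)-X(u'))+O(\xi\beta^2),
\]
with a constant that does not depend on $\xi$ or $D$. For small $\xi$, Markov's inequality bounds the probability that $|X(u)-X(u')|>\eta\Delta/2$ by $2\e^{-(C_0+2)\beta^2}$. We apply this on a grid of mesh $s^{-2}$. The number of transitions between neighboring grid points is dominated by a Poisson variable of mean $C/s$. It exceeds $\eta\Delta/4$ with probability at most $s^{-c\Delta}$. As $\Delta\ge\beta^2$, (P2) follows.

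For (P3) we may assume that $\eta$ is small. Cut $[-D,0]$ into a fixed number of cells of length at most $\xi/3$, and let $B$ be the union of the cells throughout which $X\ge s$. By (P2), $Q\le\eta\Delta$ on $[-D,0]\setminus B$. The total length in (P3) is at most $3|B|$. It thus suffices to bound the probability that $B$ equals a given set with $|B|\ge L_2$.

Take $\Phi(u)=k\eps|B\cap(-\infty,u]|/|B|$ with $k=C_0+3$, and let $a=\log(z/w)$. On the event in question $X-Q=s$ on $B$, so
\[
\log\cM_w(0)=sk\eps-\int Q\dd a-\lambda\int(\e^a-1).
\]
The increment $\Phi(u+S)-\Phi(u)$ lies between $0$ and $k\eps\min(1,S/L_2)$, and its integral over $u\in\mathbb R$ is $k\eps S$. Hence
\[
\lambda\int(\e^a-1)\le\lambda k\eps+k^2\e^k\beta^2\,\E[S\min(1,S/L_2)].
\]
Next, $a'(u)$ is a weighted average of $\Phi'(u+S)$, minus $\Phi'(u)$. So $a'\le0$ on $B$, and $a'(u)\le k\e^k\eps\,\P(u+S\in B)/|B|$ for almost every $u$. Therefore
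\[
\int Q\dd a\le k\e^k\beta^2(\eta+CL_1/L_2).
\]
For small $\eta$ and large $L_2$, both chosen independently of $D$ and $\xi$, we get $\log\cM_w(0)\ge(k-1)\beta^2$. Markov's inequality completes the proof, with $L=\max(L_1,3L_2)$.
\end{proof}

\section{Reduction to a single climb}\label{sec:single}

Fix $C_0$ with $\e^{-C_0\beta^2}\le P_*^2$, so that the exceptional events of Lemma \ref{lem:reg} are negligible. On $\{X(0)=s+\ell\}$, let $\tau$ be the start of the current busy period. By (P2) and (P3), after enlarging $L$, we have $-\tau\in[1/L,L]$ outside a negligible event. By Lemma \ref{lem:J} we may also assume that $\{J\le J_*+\beta^2\}\subset[2/L,L/2]$. From now on $L$ is fixed.

For $t\in[1/L,L]$ and $r>0$ put
\[
w_t(r)=\frac1{\rho\,\phi(t,\theta_t)}\times\begin{cases}\e^{-\theta_t}\psi(t-r,\theta_t),&r\le t,\\1,&r>t.\end{cases}
\]
The second factor is $\E\e^{-\theta_tN(t)}$ conditional on the first renewal being at $r$. The function $w_t$ is nondecreasing, $|\log w_t|\le C\eps$, and
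\begin{equation}\label{wt}
w_t(0+)=\e^{\chi_t},\qquad \E w_t(S)=\e^{\theta_t+\chi_t},\qquad \lambda\int_0^\infty(w_t-1)\bar F=\Delta.
\end{equation}

Let $v$ be a small constant and $M$ a large one. Let $\cD$ be the event that $X\ge s$ somewhere in $[-H,-M]$, or that some customer who arrived before $-H$ is present at time $-M$ in $X$ or in $Y$. The expected number of service starts per unit time is at most $\lambda+s\sup h$. Hence, by Lemma \ref{lem:apriori},
\begin{equation}\label{D}
\P(\cD)\le H\e^{-c_0\beta^2}+Cs\bar F_e(H/2)\le\e^{-c_1\beta^2},
\end{equation}
where $c_1>0$ does not depend on $M$.

When $Y(-M)<s$, let $X'$ be the $s$-server queue started at time $-M$ from the state of $Y$, and let $\sigma$ be the first time at which $X'=s$. Then $X'=Y$ on $[-M,\sigma]$. Outside $\cD$, the systems $X$ and $X'$ coincide from time $-M$ on. Define
\[
\cE=\big\{Y(-M)<s,\ \sigma<0,\ J(-\sigma)\le J_*+\sqrt v\,\beta^2,\ X'\ge s\text{ on }[\sigma+v,0],\ X'(0)=s+\ell\big\}.
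\]

\begin{proposition}\label{prop:single}
If $v$ is small enough and $M$ is large enough, then the event $\{X(0)=s+\ell\}$ contains $\cE\setminus\cD$, and the difference is negligible.
\end{proposition}

\begin{proof}
The inclusion is clear. At time $\tau=-t$ an arrival finds $s-1$ customers, with residual service times $r_i$, and afterwards the servers complete services as independent renewal processes. By Chernoff's bound, the conditional probability that this busy period is at level $s+\ell$ at time $0$ is at most
\[
\e^{-J(t)}\rho^s\,\e^{\theta_t+\chi_t}\prod_iw_t(r_i).
\]
Put $W_t=\e^{-\Delta}\prod_iw_t(r_i)$, and note that $\rho^s\e^\Delta\le C\sqrt s\,p_s$. For events $\mathcal B_t$ determined before time $-t$, we obtain
\begin{equation}\label{lastexit}
\P\big(X(0)=s+\ell,\ -\tau\in[1/L,L],\ \mathcal B_{-\tau}\big)\le Cs^{3/2}p_s\int_{1/L}^L\e^{-J(t)}\,\E[W_t;X(-t)=s-1,\mathcal B_t]\dd t.
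\end{equation}
We may include in $\mathcal B_t$ the properties of Lemma \ref{lem:reg} for times before $-t$. To estimate the expectation we move the time origin to $-t$, so that now $X(0)=s-1$.

\medskip\noindent{\it Step 1: the pattern of earlier busy periods.}
In Steps 1--3, constants may depend on $v$ and $M$, but not on the parameters introduced next. Given $\eta>0$, take $\xi$ from Lemma \ref{lem:reg}. By a second application of the lemma, take $\xi'<\xi/2$ such that $X$ oscillates by at most $\eta\xi\Delta$ over times $\xi'$. Choose $r_0$ with $\int_{r_0}^\infty(1+r)^\delta\bar F(r)\dd r\le\eta$.

Call the components in (P3) long. There are at most $L/\xi$ of them, and their total length is at most $L$. If $D$ is large, the window of Lemma \ref{lem:reg} therefore contains an interval $[-D'-r_0,-D']$, with $D'\ge M+L+1$, that meets none of them. Shrink each long component in $[-D',0]$ to the nearest points of $\xi'\mathbb Z$, and let $B$ be the union of the resulting intervals, taken open on the left and closed on the right. Then $|B|\le L$ and
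\begin{equation}\label{pattern}
X\ge s\text{ on }B,\qquad Q\le\eta\Delta\text{ on }[-D'-r_0,0]\setminus B,\qquad |X-s|\le\eta\xi\Delta\text{ on }\partial B.
\end{equation}
Say that there is an \emph{early visit} if $X\ge s$ somewhere in $[-M,-v]$. In that case a busy period starts in $[-M-L,-v]$. So there is $u_1\in\xi'\mathbb Z\cap[-M-L-1,-v]$ with $|X(u_1)-s|\le\eta\Delta$. If there is no early visit, put $u_1=0$. The number of possible pairs $(B,u_1)$ is bounded in $s$.

\medskip\noindent{\it Step 2: a martingale for each pattern.}
Fix $(B,u_1)$ and $\kappa\in[0,1]$, and let $g=\kappa\eps1_{(u_1,0]}$. Define $w$ by
\[
w=w_t\ \text{ on }(0,\infty),\qquad w=\e^{g}\ \text{ on }(-\infty,0]\setminus B,\qquad w=\e^{-g}z\ \text{ on }B.
\]
Since $z(u)=\E w(u+S)$, the last relation is an equation for $w$. To solve it, run a random walk with steps distributed as $S$ from $u\in B$ until it leaves $B$. Multiply the value of $w$ at the exit point by $\e^{-g}$ for each point visited in $B$, and take the expectation. The mean number of points visited in $B$ is at most $1+L\sup h$. By \eqref{wt} and Jensen's inequality,
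\begin{equation}\label{wbounds}
-|\chi_t|-C\kappa\eps\le\log w\le C\eps.
\end{equation}
The same bounds hold for $\log z$. Also \eqref{zprime} holds with $U=B\cup(u_1,0]$, and $|U|\le C$.

Both on $B$ and on $(-\infty,0]\setminus B$ we have $(z/w-1)(w-1)=(\e^g-1)(z\e^{-g}-1)$. Hence \eqref{cost} and \eqref{wt} give
\begin{equation}\label{gain}
\lambda\int_{-\infty}^0\Big(\frac zw-1\Big)=\Delta-\Gamma,\qquad \Gamma=\lambda(\e^{\kappa\eps}-1)\int_{u_1}^0(z\e^{-\kappa\eps}-1).
\end{equation}
For $\kappa=0$ the left side equals $\Delta$, whatever $B$ is. Since $X(0)=s-1$, formula \eqref{mart} becomes
\begin{equation}\label{WM}
\log\cM_w(0)=\log W_t+\Gamma+\int_{(-\infty,0)}(X-s)\dd\Phi-\int_{-\infty}^0Q\dd\log z+O(1).
\end{equation}

Suppose that the pattern of the path is $(B,u_1)$. The continuous part of ${\rm d}\Phi$ vanishes off $B$ and equals ${\rm d}\log z$ on $B$, where $X-s=Q$. It thus cancels the part of the second integral over $B$. The jumps of $\Phi$ have size $O(\eps)$ and occur only at $u_1$ and at the at most $2L/\xi$ points of $\partial B$. By \eqref{pattern} and the choice of $u_1$, they contribute $O(\eta\beta^2)$. By \eqref{zprime} and \eqref{pattern}, the second integral over $[-D'-r_0,0]\setminus B$ is $O(\eta\beta^2)$. For $u=-D'-r$ with $r\ge r_0$ we have $Q(u)\le L\Delta(1+r)^\delta$ and $|z'(u)|\le C\eps\bar F(r)$, so the remaining part is also $O(\eta\beta^2)$. On this pattern, therefore,
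\begin{equation}\label{Wbound}
W_t\le\cM_w(0)\,\e^{C\eta\beta^2-\Gamma}.
\end{equation}

\medskip\noindent{\it Step 3: early visits are negligible.}
Suppose that $u_1\le-v$ and $|\chi_t|\le\kappa\eps$. By \eqref{wbounds}, $\log z\ge-C\kappa\eps$ everywhere. By \eqref{wt} and \eqref{zprime}, $\log z(u)\ge\theta_t-\kappa\eps-C\eps|u|$ for $u\le0$. The integral in $\Gamma$ is thus at least $(c-C\kappa)\eps$. Fix $\kappa>0$ so small that $\Gamma\ge c_2\beta^2$ for some $c_2>0$. By \eqref{chi} there is $c_3\in(0,\sqrt v/2]$ such that $J(t)\le J_*+c_3\beta^2$ implies $|\chi_t|\le\kappa\eps$.

Now choose $\eta$ with $2C\eta<\min(c_2,c_3)$. Insert \eqref{Wbound} into \eqref{lastexit}, sum over the patterns, and use $\E\cM_w(0)=1$. With $\kappa$ replaced by $0$, this shows that the case $J(-\tau)>J_*+c_3\beta^2$ is negligible. With the value of $\kappa$ just chosen, it shows that an early visit is negligible in the remaining case.

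\medskip\noindent{\it Step 4: the distant past.}
It remains to exclude $\cD$ when there is no early visit. In this step constants do not depend on $v$ or $M$. Put
\[
M'=M-t,\qquad \eta'=v+\int_{M-L}^\infty(1+r)^\delta\bar F(r)\dd r,
\]
and take $w=w_t$ on $(0,\infty)$ and $w=1$ elsewhere. We have $Q=0$ on $[-M,-v]$, and (P1) gives $Q(u)\le L\Delta(1+|u|)^\delta$. Thus \eqref{zprime} and \eqref{WM} give $W_t\le\e^{C\eta'\beta^2}\cM_w(0)$.

Let $\cD'$ be the event that $\cD$ occurs, that $Q(-M')=0$, and that the above bound on $Q$ holds before $-M'$. This event is known at time $-M'$, once we add to the filtration the independent input that precedes the start of $X$. On $\cD'$, by \eqref{mart} and \eqref{zprime},
\[
2\log\cM_w(-M')-\log\cM_{w^2}(-M')\le\lambda\int_{-\infty}^{-M'}\E(w(u+S)-1)^2\dd u+C\eta'\beta^2\le C\eta'\beta^2.
\]
The martingale property, the Cauchy-Schwarz inequality and \eqref{D} now give
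\[
\E[\cM_w(0);\cD']=\E[\cM_w(-M');\cD']\le\e^{C\eta'\beta^2}\e^{-c_1\beta^2/2}.
\]
For small $v$ and large $M$, the resulting contribution to \eqref{lastexit} is negligible.

\medskip
We return to the original time axis. On $\{X(0)=s+\ell\}$, outside a negligible event, $\cD$ fails, $\tau-v<\sigma\le\tau$, and $J(-\tau)\le J_*+\frac12\sqrt v\beta^2$. Since $|J'|\le C\beta^2$, these facts imply $\cE$ when $v$ is small.
\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

For positive $t\in\zeta\mathbb Z$ let $\cE_t=\cE\cap\{-t<\sigma\le-t+\zeta\}$. Call $t$ \emph{dominant} if $J(t)\le J_*+\omega$.

\begin{proposition}\label{prop:local}
Let $v$ be small enough and $M$ large enough. The following hold uniformly in $t$.\\
{\rm(a)} If $t$ is not dominant, then $\cE_t$ is negligible. If $t$ is dominant, then
\[
\P(\cE_t)\sim p_s\,\frac{\zeta\mu_t}{\sqrt{2\pi V_t}}\,\e^{-J(t)}.
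\]
{\rm(b)} Fix $\gamma>0$. On $\cE_t$, outside a negligible event:
\begin{itemize}
\item[\rm(i)] $\cD$ does not occur;
\item[\rm(ii)] $X'<s+\ell$ on $[-M,-\zeta]$;
\item[\rm(iii)] if the servers are kept busy after time $0$, the sum of their hazard rates stays within $\gamma\Delta$ of $\lambda\e^{\theta_t}$ throughout $[0,\zeta]$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\cE_t$ is not empty, then $t\in[1/L,L]$, and $|\chi_t|\le Cv^{1/4}\eps$ by \eqref{chi}. We write $\theta,\mu,\chi$ for $\theta_t,\mu_t,\chi_t$, and we suppress the argument $\theta$ of $\phi$ and $\psi$. We move the origin to $-t$, so that the level is to be reached at time $t$. In Steps 1--3, constants do not depend on $v$ or $M$.

\medskip\noindent{\it Step 1: change of measure.}
On $\cE_t$ we have $X'(0)=Y(0)=s-j$ for some $j\ge1$. Given $Y(0)=s-j$, the pairs (age, residual service time) of the customers present are independent and distributed as in an equilibrium renewal process. For $u\ge0$ we let $X'$ denote the $s$-server queue started from this state; on $\cE_t$ this agrees with the earlier definition. From time $0$ on, let each server draw service times from its own i.i.d.\ sequence. This does not change the law of the queue.

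Let $N_i(u)$ be the number of services that server $i$ completes in its first $u$ units of busy time. The $N_i$ are independent renewal processes, of which $s-j$ are in equilibrium and $j$ are ordinary. Let $A(u)$ count the arrivals in $(0,u]$, and let $\iota_i(u)$ be the idle time of server $i$ in $[0,u\wedge2v]$. Put
\[
R(u)=-j+A(u)-\sum_iN_i(u),\qquad G(u)=\sum_i\big[N_i(u)-N_i(u-\iota_i(u))\big],\qquad I(u)=\sum_i\iota_i(u).
\]
We always have $X'\ge s+R$, and hence $I(u)\le\int_0^{u\wedge2v}R^-$. Moreover $X'=s+R+G$ as long as no server has idled after time $2v$. On $\cE_t$ this equality holds on all of $[0,t]$.

Let $\tP$ be the law conditional on $Y(0)=s-j$, weighted by $\e^{\theta R(t)}$. The normalizing constant is $\e^{-\theta j+\mu t}\phi(t)^{s-j}\psi(t)^j$, and $R(t)=\ell-G(t)$ on $\cE_t$. Therefore, for every event $\mathcal A\subset\cE_t$,
\begin{equation}\label{sum}
\P(\mathcal A)=p_s\e^{-J(t)}\sum_{j=1}^s\frac{s!}{(s-j)!\,s^j}\,\e^{\chi j}\,\tE[\e^{\theta G(t)};\mathcal A].
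\end{equation}

\medskip\noindent{\it Step 2: estimates under $\tP$.}
The processes $A,N_1,\dots,N_s$ remain independent, and $A$ is Poisson with rate $\lambda\e^\theta$ on $[0,t]$. An equilibrium $N_i$ now has mean density $\e^{-\theta}\psi(u)\psi(t-u)/\phi(t)$ at $u\le t$. Thus
\[
\frac{\rm d}{{\rm d}u}\tE R(u)=m(u)+O(j),\qquad m(u)=\lambda\Big(\e^\theta-\e^\chi\,\frac{\psi(u)\psi(t-u)}{\psi(t)}\Big).
\]
Restarting $N^\circ$ at its first renewal after $u$ shows that $\psi(t)\ge\e^{-\theta}\psi(u)\psi(t-u)$. Together with $|\psi'|\le C\eps$ and $\partial_\theta K(t,\theta)=0$, this gives
\begin{equation}\label{slope}
m(u)=\mu+O\big(s|\chi|+\Delta\min(u,t-u)\big),\qquad m(u)\ge-Cs|\chi|,\qquad \int_0^tm=\ell.
\end{equation}

Each $N_i$ has stochastic intensity at most $C$ under $\tP$. Indeed, $h$ is bounded, and the original conditional expectation of $\e^{-\theta(N_i(t)-N_i(u))}$ given the past lies in $[c,1]$. Let $\bar R=R-\tE R$. Bernstein's inequality bounds the probability that $|\bar R(u')-\bar R(u)|\ge y$ by $C\exp[-cy^2/(s|u'-u|+y)]$. Apply it to the monotone processes $A$ and $\sum N_i$ on a grid of mesh $1/s$. For $\gamma\in(0,1]$ and $y\ge0$ we get
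\begin{equation}\label{bern}
\tP(\Xi_\gamma\ge y)\le Cs^2\e^{-c\gamma\eps y},\qquad \Xi_\gamma:=\sup_{0\le u\le u'\le t}\big[|\bar R(u')-\bar R(u)|-\gamma\Delta(u'-u)\big].
\end{equation}

Condition on the arrivals, departures and ages up to time $u\wedge2v$. The unused parts of the $N_i$ are then independent and still have intensity at most $C$. So $G(u)$ is conditionally dominated by a Poisson variable of mean $CI(u)$. Between grid points, $G$ increases by at most the increment of $\sum N_i$. Hence, for $u\le t+1$ and a large $C$,
\begin{equation}\label{lag}
\tE\e^{2\theta G(t)}\le\tE\e^{C\eps I(t)},\qquad \tP\Big(\sup_{[0,u]}G\ge y,\ I(u)\le y/C\Big)\le Cs\,\e^{-y}.
\end{equation}

\medskip\noindent{\it Step 3: the terms that can be discarded.}
Let $\Xi=\Xi_{\gamma_0}$, where $\gamma_0$ is a constant with $\gamma_0\Delta\le\mu/4$. For small $v$, \eqref{slope} gives
\begin{equation}\label{cone}
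-2j-\Xi+\tfrac12\mu u\le R(u)\le-\tfrac34j+\Xi+\tfrac32\mu u,\qquad 0\le u\le2v.
\end{equation}
In particular $I(t)\le2v(2j+\Xi)$. By \eqref{bern}, \eqref{lag} and Cauchy-Schwarz, for small $v$ the $j$th term of the sum in \eqref{sum} is at most
\[
s^C\exp(Cv^{1/4}\eps j)\,\tP(\cE_t)^{1/2}.
\]
Let $j\ge4\mu\zeta$. If $\Xi\le j/8$, then $R\le-j/4$ on $[0,\zeta]$ and $I(\zeta)\le3j\zeta$. Reaching $s$ by time $\zeta$ then requires $\sup_{[0,\zeta]}G\ge j/4$. So $\tP(\cE_t)\le Cs^2\e^{-c\eps j}$. Since $\eps\mu\zeta\asymp\omega$, these $j$ contribute a negligible amount when $v$ is small. The other terms sum to at most $s^C\exp(Cv^{1/4}\omega)\le\e^{\omega/2}$. This proves (a) and (b) for $t$ that are not dominant.

From now on $t$ is dominant and $j\le4\mu\zeta$. Then $j^2/s\to0$ and, by \eqref{chi},
\begin{equation}\label{small}
|\chi|j\le C\beta\zeta\sqrt\omega=C\beta^{-1/10},\qquad s|\chi|+j=o(\Delta).
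\end{equation}
So the coefficient of the expectation in the $j$th term of \eqref{sum} tends to one. By \eqref{cone}, $I(t)\le C\Delta\zeta^2=o(1/\eps)$ if $\Xi\le\mu\zeta$, and $I(t)\le18v\Xi$ otherwise. With \eqref{bern} and \eqref{lag} this yields
\begin{equation}\label{weight}
\tE\e^{2\theta G(t)}\to1.
\end{equation}
Call an event \emph{likely} if its complement has $\tP$-probability at most $\e^{-c\omega}$. By \eqref{weight} and Cauchy-Schwarz, such a complement contributes a negligible amount to \eqref{sum}.

\medskip\noindent{\it Step 4: the local limit.}
Let $\mathcal L=\{R(t)+G(t)=\ell\}$, which contains $\cE_t$. The variable $A(t)-A(2v)$ is Poisson with a mean $n\asymp s$, and it is independent of $A(2v)$, the $N_i$ and $G(t)$ jointly. Its point probabilities are
\[
(2\pi n)^{-1/2}\big[\e^{-(y-n)^2/2n}+o(1)\big],\quad\text{uniformly in }y\in\mathbb Z.
\]
With \eqref{weight}, this gives $\tE[\e^{\theta G(t)}-1;\mathcal L]=o(s^{-1/2})$. Also by \eqref{weight}, $\tE G(t)=o(1/\eps)=o(\sqrt s)$. The variable $A(2v)-\sum N_i(t)$ is asymptotically normal by Lyapunov's theorem, and $R(t)$ has mean $\ell+O(j)$ and variance $V_t+O(j)$. Convolving the two normal laws, we find
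\begin{equation}\label{llt}
\tE[\e^{\theta G(t)};\mathcal L]\sim(2\pi V_t)^{-1/2}.
\end{equation}

\medskip\noindent{\it Step 5: the values of $j$ that contribute.}
By \eqref{slope} and \eqref{small}, $\tE R(u)=-j+(1+o(1))\mu u$ for $u\le\zeta$. Moreover,
\[
\tE[R(u)-R(\zeta)]\ge c\Delta(u-\zeta)\ \text{ on }[\zeta,t],\qquad \tE[R(t)-R(u)]\ge c\Delta(t-u)\ \text{ on }[0,t].
\]
For each fixed $\gamma'>0$, it is likely by \eqref{bern} and \eqref{lag} that
\begin{equation}\label{likely}
\Xi_{\gamma'}\le\gamma'\Delta\zeta,\qquad I(t)\le C\Delta\zeta^2,\qquad \sup_{[0,t+\zeta]}G\le\gamma'\Delta\zeta.
\end{equation}
Fix $\gamma>0$ and take $\gamma'$ sufficiently small. Then \eqref{likely} has three consequences. If $j\ge(1+\gamma)\mu\zeta$, then $R+G<0$ on $[0,\zeta]$, so $\cE_t$ fails. If $j\le(1-\gamma)\mu\zeta$, then $R\ge0$, and hence $X'\ge s$, on $[\zeta,t]$. Finally, $R(u)+G(u)<R(t)$ for $0\le u\le t-\zeta$, which proves (b)(ii).

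We next look backward from time $0$. Let $z$ correspond to $w=w_t$ on $(0,\infty)$ and $w=1$ elsewhere. Under $\tP$ the ages at time $0$ are independent, with density
\[
\rho\int_0^\infty f(y+r)w_t(r)\dd r=\rho\,[z(-y)-1+\bar F(y)].
\]
The customers who left $Y$ before time $0$ form an independent Poisson process that is not affected by the weighting. Hence
\[
\tE[Y(-u)-Y(0)]=-\lambda\int_0^u(z(-y)-1)\dd y+O(ju).
\]
Here $z(0)=\e^{\theta+\chi}$, $|z'|\le C\eps$ and $z\ge1-o(\eps)$. So this mean is at most $-c\Delta u$ for $0\le u\le M$. As a function of $u$, the difference $Y(-u)-Y(0)$ is a signed sum of one binomial and two Poisson counting processes with means $O(su)$. The argument for \eqref{bern} therefore gives $\tP(\sup_{[-M,0]}Y\ge s)\le Cs^2\e^{-c\eps j}$.

It follows that for $\gamma\mu\zeta\le j\le(1-\gamma)\mu\zeta$ the events $\cE_t$ and $\mathcal L$ agree on a likely event. For the other $j\le(1+\gamma)\mu\zeta$ we use $\cE_t\subset\mathcal L$. By \eqref{llt}, the sum in \eqref{sum} with $\mathcal A=\cE_t$ equals
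\[
(1+O(\gamma)+o(1))\,\mu\zeta\,(2\pi V_t)^{-1/2}.
\]
As $\gamma$ is arbitrary, (a) follows.

\medskip\noindent{\it Step 6: properties {\rm(i)} and {\rm(iii)}.}
Under $\tP$, the input before time $0$ can be described as follows. Multiply the Poisson intensity of the customers who leave $Y$ at a time $r>0$ by $w_t(r)$, and then condition on $Y(0)=s-j$. Before the conditioning, $Y(0)$ is Poisson with mean $s$ by \eqref{wt}, so the condition has probability at least $c/\sqrt s$. The event $\cD$ depends only on the customers who arrive before $t-M$. On these customers, the change of intensity has a likelihood ratio with second moment at most $\exp(C\beta^2\bar F_e(M-L))$. By Cauchy-Schwarz and \eqref{D}, $\tP(\cD)\le\e^{-c\beta^2}$ for large $M$. This proves (i).

Let $\alpha_i$ be the age process of $N_i$. On $\cE_t$, the sum in (iii) is $\sum_ih(\alpha_i(u-\iota_i(t)))$ for $u\in[t,t+\zeta]$. Since $h$ is bounded and Lipschitz, it differs from $\sum_ih(\alpha_i(u))$ by at most $C(I(t)+G(u))$, which is $o(\Delta)$ on \eqref{likely}. For an equilibrium $N_i$, look backward from a renewal at time $u$. This gives
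\[
\tE h(\alpha_i(u))=\frac{\E\e^{-\theta[N^\circ(u)-N^\circ(u-t)]}}{\phi(t)}=\frac{\psi(t)}{\phi(t)}+O(\eps\zeta)=\rho\e^{\theta+\chi}+O(\eps\zeta).
\]
By \eqref{small}, $\sum_ih(\alpha_i(u))$ thus has mean $\lambda\e^\theta+o(\Delta)$. By Hoeffding's inequality it deviates from its mean by more than $\gamma\Delta/2$ with probability at most $\e^{-c\beta^2}$. Over a time $1/s$ it changes by at most $C$ times one plus the increment of $\sum N_i$. A union bound over a grid of mesh $1/s$ proves (iii).
\end{proof}

We now fix $v$ and $M$ for which Propositions \ref{prop:single} and \ref{prop:local} both hold. Up to a negligible amount, $\P(X(0)=s+\ell)$ is then the sum of $\P(\cE_t)$ over the dominant $t$.

Consider an interval of length $\zeta$ that meets $\{J\le J_*+\omega\}$. By Lemma \ref{lem:J}(a), $J$ varies on it by $O(\beta\zeta\sqrt\omega+\beta^2\zeta^2)=o(1)$. Also $\theta_t$ varies by $O(\eps\zeta)$, so that $\mu_t$ and $V_t$ vary by a factor $1+o(1)$. With Lemma \ref{lem:J}(c), this shows that the sum is asymptotic to $\Pi$. The estimate is uniform in $u_0$, and letting $u_0\to\infty$ proves Theorem \ref{thm:stat}.\qed

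\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

It is convenient to prove the theorem for the level $\ell+1$. In this section $T$ and $\Lambda$ refer to that level, and all other notation refers to $\ell$. On compact sets of $t$, raising $\ell$ by one changes $\theta_t$ by $O(1/s)$ and $J(t)$ by $\theta_t+O(1/s)$. Since $\lambda(1-\e^{-\theta_t})=\mu_t\e^{-\theta_t}$, the Riemann sum argument above gives
\begin{equation}\label{rate}
\lambda\sum_{t\text{ dominant}}(1-\e^{-\theta_t})\,\P(\cE_t)\sim\Lambda.
\end{equation}
Let the queue start empty at time $0$. By Lemmas \ref{lem:J}(c) and \ref{lem:apriori}, $\Lambda H\to0$ and $\P(T\le2H)\to0$. The results of Sections \ref{sec:single} and \ref{sec:stat} apply at every time $u\ge H$, and we use the same letters for the events shifted to $u$.

\subsection{Counting clusters}

Call a transition from $s+\ell$ to $s+\ell+1$ an upcrossing. Call an upcrossing at time $u$ \emph{marked} if $T>u-\zeta$ and there is no upcrossing in $(u,u+\zeta]$. There is at most one marked upcrossing, and it lies in $[T,T+\zeta)$. If there is none, then there is an upcrossing in $[T+\zeta,T+2\zeta]$. By Propositions \ref{prop:single} and \ref{prop:local}(b)(ii), upcrossings of this last kind have a negligible rate after time $H$. We claim that the rate $q(u)$ of marked upcrossings satisfies
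\begin{equation}\label{q}
q(u)=\Lambda\,[\P(T>u-H)+o(1)],\quad\text{uniformly in }u\ge H.
\end{equation}

The rate $q(u)$ is $\lambda$ times the probability of the following event: $X(u)=s+\ell$, $T>u-\zeta$, and after an extra arrival at $u$ there is no upcrossing in $(u,u+\zeta]$. By Proposition \ref{prop:single} and parts (a), (b)(i) and (b)(ii) of Proposition \ref{prop:local}, the first two conditions agree, up to a negligible event, with the union over dominant $t$ of
\[
(\cE_t\setminus\cD)\cap\{T>u-H\}.
\]
These events do not reveal the residual service times at $u$. Condition on one of them, and generate the departures after $u$ by thinning an independent planar Poisson process at the total hazard rate. Fix a small $\gamma>0$. By Proposition \ref{prop:local}(b)(iii), outside an event whose unconditional probability is negligible, the increments of $X$ lie between those of two random walks as long as no server idles. These walks have up-rate $\lambda$ and down-rates $\lambda_\pm=\lambda\e^{\theta_t}\pm\gamma\Delta$, so their drifts are of order $-\Delta$.

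With probability $1-O(\e^{-c\omega})$, both walks are negative at time $\zeta/2$ and stay above $-\ell$ until time $\zeta$. Then no server idles, and $X$ is back at $s+\ell$ by time $u+\zeta/2$. Restart the walks at this return, which is a stopping time. They never exceed their starting point with probabilities
\[
1-\lambda/\lambda_\pm=(1+O(\gamma))(1-\e^{-\theta_t}).
\]
The probability that they first do so after a time $\zeta/2$ is $O(\e^{-c\omega})=o(\eps)$. Since $\gamma$ is arbitrary,
\[
q(u)=(1+o(1))\,\lambda\sum_{t\text{ dominant}}(1-\e^{-\theta_t})\,\P(\cE_t,\ T>u-H)+o(\Lambda).
\]

Let $\mathcal N$ be the event that no customer who arrived before $u-H$ is present in $Y$ at time $u-M$. Its complement lies in $\cD$, so $\P(\mathcal N)\to1$ and $\cE_t\setminus\mathcal N$ is negligible. Both $\mathcal N$ and $\{T>u-H\}$ depend only on the customers who arrive before $u-H$. On $\mathcal N$, the event $\cE_t$ depends only on the later customers. Hence
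\[
\P(\cE_t,\ \mathcal N,\ T>u-H)=\P(\cE_t,\ \mathcal N)\,\P(T>u-H\mid\mathcal N),
\]
and \eqref{q} follows from \eqref{rate}.

\subsection{The exponential limit}

Integrate \eqref{q} up to time $y/\Lambda$. Negligible rates integrate to $o(1)$ by Lemma \ref{lem:J}(c). Locally uniformly in $y\ge0$, we obtain
\[
\P(\Lambda T\le y)=\int_0^y\P(\Lambda T>y')\dd y'+o(1).
\]
Gronwall's inequality gives $\P(\Lambda T>y)\to\e^{-y}$. Emptying the system at time $u$ can only postpone the passage, so $\P(T>u+u')\le\P(T>u)\P(T>u')$. The variables $\Lambda T$ thus have uniformly exponential tails, and all moments converge.

Finally, start the queue in steady state. With probability tending to one, nobody waits during $[0,H]$ and all initial customers have left by time $H$. From then on the queue coincides with the one started empty, so the limit law is the same. The passage time is no larger than for the empty start, so the moments converge as well.\qed

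\section{Derivation of Propositions \ref{prop:fixed} and \ref{prop:gauss}}\label{sec:props}

By Lemma \ref{lem:J}, the integral in \eqref{Lambda} may be restricted to a large compact interval.

In the setting of Proposition \ref{prop:fixed}, let $\bar k(t)=\max_\theta k(t,\theta)$. Then $J(t)=s\bar k(t)+\theta_t(\ell-xs)+o(1)$. As in \eqref{deriv}, $-\partial_\theta^2k\cdot\bar k''=|\det\nabla^2k|$ at $(t_*,\theta_*)$. Laplace's method gives
\[
\Lambda\sim p_s\,\frac{s\rho^2(\e^{\theta_*}-1)^2}{\sqrt{|\det\nabla^2k(t_*,\theta_*)|}}\,\e^{-sk(t_*,\theta_*)-\theta_*(\ell-xs)},
\]
and Stirling's formula yields \eqref{EK}.

In the setting of Proposition \ref{prop:gauss} we have $s\eps^3\to0$. For $\theta=O(\eps)$,
\[
K(t,\theta)=\theta\sqrt s\,(b+\beta t)-\tfrac12s\theta^2\nu(t)+O(s\eps^3),\qquad -\partial_\theta^2K\sim s\nu(t).
\]
Hence, uniformly on compact sets,
\[
J(t)=\frac{(b+\beta t)^2}{2\nu(t)}+o(1),\qquad \mu_t\sim\frac{\sqrt s\,(b+\beta t)}{\nu(t)},\qquad V_t\sim s\nu(t).
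\]
Also $p_s\sim(2\pi s)^{-1/2}\e^{-\beta^2/2}$. Since $t\le\nu(t)\le Ct(1+t)^{1-\delta}$, the integral in \eqref{gauss} is likewise concentrated on a compact interval. This proves \eqref{gauss}.\qed

\end{document}
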